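# A phase transition for Elo ratings under Gaussian matchmaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players of fixed strengths are rated by the Elo rule with step size $c$. Two players meet at a rate equal to a Gaussian function, of width $w$, of their rating difference, plus a small constant $\varepsilon$. We let $c\to0$ with $\alpha=c/w^2$ fixed and with many more than $c^{-1/2}$ players, whose strengths have a continuous positive density on a bounded interval. If $\alpha<1$, $c^2\log^4(1/c)\ll\varepsilon\ll c$, and the density is symmetric and unimodal, then the equilibrium ratings converge to the strengths *multiplied by* $1/(1-\alpha)$. Without symmetry or unimodality, the same limit holds over a long range of times if the initial ratings are bounded and correctly ordered and the population is not exponentially large. If $\alpha\ge1$ and $\varepsilon\ll c$ the equilibrium ratings diverge. If $\varepsilon\gg c$ they converge to the true strengths. A version with Gaussian point differences and $\varepsilon=0$ is exactly solvable for any number of players.

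## 1 Introduction

Suppose the chance of winning a match is a known function of the difference in the players' strengths, and ratings are updated by the Elo rule built from that same function. The main question in Aldous's notes [1] is how the ratings then compare with the strengths. For randomly chosen opponents the answer is reassuring. The ratings have a unique stationary distribution [1, 2], and it concentrates at the strengths as the step size tends to zero, uniformly in the number of players [5].

In large populations, however, opponents are usually chosen by rating. Aldous observes that his coupling argument fails for such schedules, and leaves their modelling as a project [1, sections 3.2 and 8.2]. This article takes up the question in that setting.

> If players mostly meet opponents of about their own rating, what do their ratings converge to?

One might expect the same answer as before. In every match, whoever plays, the expected update moves the rating difference toward the strength difference. But for a Gaussian matching window, under the assumptions in section 2.3, we find three different answers.

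- If the window is wider than an explicit critical width, the ratings converge to the strengths on a wrong scale. The stretch factor is $1/(1-c/w^2)$. In the normalization below it depends neither on the distribution of strengths nor on the shape of the win probability function.
- At or below the critical width $w=\sqrt c$, a typical rating tends to infinity.
- Both effects are removed by scheduling matches at random at a rate much larger than $c$.

### 1.1 The probability model and the rating rule

There are $n$ players, with strengths $x_1,\dots,x_n$ and ratings $y_1,\dots,y_n$. For a pair $(i,j)$ we always write
$$d=x_i-x_j,\qquad u=y_i-y_j .$$
Player $i$ beats player $j$ with probability $W(d)$. We assume that $W$ is $C^3$, that $W'$ is positive and bounded, and that $W(u)+W(-u)=1$ and $W(\infty)=1$. By a choice of units we take $W'(0)=1/4$, as for the logistic function.

Let $S$ be the indicator that $i$ wins. After the match
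$$y_i\to y_i+cQ,\qquad y_j\to y_j-cQ,\qquad\text{where } Q=S-W(u). \tag{1}$$
This is the rule of [1] with update function $cW(-u)$. The sum of the ratings is conserved, and we take it to be zero.

### 1.2 Scheduling matches by ratings

Let $\varphi$ be the Normal$(0,w^2)$ density and let $0\le\varepsilon\le1$. In continuous time, each pair $\{i,j\}$ meets at rate
$$\frac{\varphi(y_i-y_j)+\varepsilon}{n}. \tag{2}$$
We call $\varphi$ the *window* and $\varepsilon$ the *floor*. The floor represents occasional matches arranged without regard to ratings. Rules (1) and (2) define a Markov process $\mathbf Y(t)$, the *update process*.

**Discussion of earlier work.** The convergence and accuracy results in [1, 2, 5, 12] concern schedules that ignore ratings. Jabin and Junca [7] allow rating-dependent matching in a kinetic equation. That equation has no match noise, so the true strengths are always a steady state. Inflation of the rating scale under adaptive selection was observed in simulations by Bolsinova, Gergely and Brinkhuis [3], and a related widening by Saha et al. [13]. The Urnings algorithm [4] changes the update rule to compensate for adaptive selection.

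The closest rigorous work is that of Nozawa [11]. At a fixed step size, with players paired by rating inside random batches of size $B$, he shows under a condition on the rating bands that the variance of the ratings is of order $B^2$. That result gives the order of magnitude of the spread. Here, for a different schedule and small step size, we identify the limit of the individual ratings and the exact point at which it ceases to be finite. Nozawa [10] also studies a linear Gaussian model in a mean-field limit, with the ratings rescaled after each round.

Our use of entropy production follows the idea of Guo, Papanicolaou and Varadhan [6]. We also borrow Stein's equation for the Normal law [14] and the Riesz rearrangement inequality [8].

## 2 Ratings and strengths under window scheduling

### 2.1 Initial heuristics

Take two players of nearly equal strength who meet only each other. Their rating difference $u$ changes in a match with mean about $-c(u-d)/2$ and variance about $c^2$. So just before a typical match $u$ is roughly Normal$(d,c)$.

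If they meet at rate $\varphi(u)$, large differences persist longer. The density of $u$ at a typical *time* is then proportional to the Normal$(d,c)$ density divided by $\varphi(u)$. Put
$$\alpha=c/w^2,\qquad \theta=1-\alpha .$$
Completing the square gives the law Normal$(d/\theta,c/\theta)$, provided $\theta>0$.

For two players this is only an effect of the clock. But these laws, for all the different pairs, are conditional laws of one product measure centered at $\mathbf x/\theta$. So every pair pushes the population toward the same stretched scale.

One can also think of a flow of rating points. Equally rated players typically differ in strength by order $\sqrt c$, so their matches carry points toward stronger players even when the scale is correct. Only an overstretched scale sends points back, and a narrow window sends few.

### 2.2 An exactly solvable case

The heuristic becomes exact if we use point differences instead of wins. Suppose a match produces a point difference $P$ with law Normal$(d,4)$, and in (1) we use $Q=(P-u)/4$.

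**Proposition 1.** *In the point difference model let $n\ge2$, $0<c<4$ and $\varepsilon=0$, and let the strengths be arbitrary with sum zero. Put $\sigma^2=c/(1-c/4)$ and $\theta_*=1-\sigma^2/w^2$. If $\theta_*>0$, the unique stationary distribution is the law of*
$$Y_i=\frac{x_i}{\theta_*}+\frac{\sigma}{\sqrt{2\theta_*}}\,(\xi_i-\bar\xi),$$
*where the $\xi_i$ are independent standard Normals with average $\bar\xi$. If $\theta_*\le0$ there is no stationary distribution.*

*Proof.* A match between $i$ and $j$ fixes $y_i+y_j$ and the other ratings. It replaces $u-d$ by $(1-c/2)(u-d)$ plus Normal$(0,c^2)$ noise. This step is reversible for Normal$(d,\sigma^2)$.

On the hyperplane $\sum y_i=0$ consider the density $\exp(-(\theta_*\|\mathbf y\|^2-2\,\mathbf x\cdot\mathbf y)/\sigma^2)$. Along a line on which only $u$ varies, its product with $\varphi(u)$ is proportional to $\exp(-(u-d)^2/2\sigma^2)$. So detailed balance holds for each pair, and the density is invariant. It has finite mass exactly when $\theta_*>0$, and it then gives the stated law.

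The rates are bounded, so we may uniformize. The resulting chain is irreducible for Lebesgue measure, because the matches $\{1,2\},\dots,\{n-1,n\}$ produce a positive density. An irreducible chain with an invariant probability measure has no other $\sigma$-finite invariant measure, up to multiples [9, Proposition 10.1.1 and Theorem 10.4.9]. This gives both uniqueness and nonexistence. □

### 2.3 Limit theorems for the update process

We return to wins and losses. The process now moves by finitely many nonlinear maps, and we have no formula for its stationary distribution.

Fix a probability density $g$ with mean zero, continuous and positive on a compact interval and zero elsewhere. Let $x_i$ be its $(i-\frac12)/n$ quantile. All limits are taken as
$$c\to0,\qquad \alpha=c/w^2\in(0,\infty)\text{ fixed},\qquad n\sqrt c\to\infty . \tag{3}$$
The last condition says that a window contains many players. The floor may depend on $c$, and $a\ll b$ means $a/b\to0$. The main case is
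$$c^2\log^4(1/c)\ll\varepsilon\ll c. \tag{4}$$
Write $I,J$ for independent uniform random players.

**Theorem 2.** *Assume (3) and $\varepsilon>0$. For each $c$ let $\mathbf Y$ have any stationary distribution of the update process.*

*(a) If $\alpha<1$, (4) holds, and $g$ is symmetric and unimodal, then*
$$Y_I-\frac{x_I}{1-\alpha}\to0\quad\text{in probability.}$$

*(b) If $\alpha\ge1$ and $\varepsilon\ll c$, then $|Y_I|\to\infty$ in probability.*

*(c) If $\varepsilon\gg c$, then $Y_I-x_I\to0$ in probability, for every $\alpha$.*

The next result needs neither symmetry nor unimodality, and two of its parts allow $\varepsilon=0$. It covers a start with all ratings equal, and a start with ratings equal to the (centered) true strengths.

**Theorem 3.** *Assume (3). Start from deterministic, uniformly bounded ratings $y_1\le\dots\le y_n$. Let $\mathbf Y$ be the ratings at an independent uniform time in $[0,T]$, where $T\gg c^{-2}$ and $n,T\le\exp(c^{-1/4})$.*

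*(a) If $\alpha<1$ and $0\le\varepsilon\ll c$, then for each $\eta>0$*
$$\mathbb P\Big(x_I>x_J,\ \ Y_I-Y_J<\frac{x_I-x_J}{1-\alpha}-\eta\Big)\to0 .$$

*(b) If $\alpha<1$, (4) holds, and $T\gg1/(\varepsilon c)$, then $Y_I-x_I/(1-\alpha)\to0$ in probability.*

*(c) If $\alpha\ge1$ and $0\le\varepsilon\ll c$, then $|Y_I|\to\infty$ in probability.*

**Discussion.** In the stretched regime the ratings predict a win probability $W(d/\theta)$ instead of $W(d)$. Multiplying rating differences by $\theta$ corrects the prediction.

In chess units, with step size $K$ and $w$ measured in rating points, $\alpha\approx174K/w^2$. For $K=20$ the formula gives a critical width of about 59 points, and a stretch of about 1.5 for a width of 100 points. These figures only illustrate the scales, since the theorems are asymptotic.

## 3 Lyapunov arguments

### 3.1 Notation and two reductions

We write $C$ and $b$ for large and small positive constants depending on $W,g,\alpha$, and we take $c$ small. Note that $d$ is bounded. Put $\ell=\sqrt c\,\log(1/c)$. Then
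$$\varphi\le Cc^{-1/2},\qquad \sup_{|u|>\ell}\varphi(u)e^{2|u|}=O(c^{10}). \tag{5}$$
For fixed $M>0$,
$$\mathbb P(|x_I-x_J|\le M\sqrt c)\le (CM+o(1))\sqrt c . \tag{6}$$

**A finite time horizon.** We will study the process started from a deterministic centered $\mathbf y$ and observed at a uniform time in $[0,T]$, where $T\ge1$. We assume throughout that
$$\Delta:=\frac{c^{-1}(1+\|\mathbf y\|^2/n)+\log(nT)}{T}=o(c). \tag{7}$$
In particular $T\gg c^{-2}$. In Theorem 3 we have $\Delta=O(1/(cT))$. So (7) holds there, and $\Delta=o(\varepsilon)$ in part (b).

Each assertion of Theorem 2 says that $\mathbb EF(\mathbf Y)\to0$ for certain functions $0\le F\le1$. For stationary $\pi$ and $U_T$ uniform on $[0,T]$, Fatou's lemma gives
$$\int F\,d\pi\le\int\pi(d\mathbf y)\,\limsup_{T\to\infty}\mathbb E_{\mathbf y}F(\mathbf Y(U_T)).$$
So there exist $\mathbf y$ and arbitrarily large $T$ with $\mathbb E_{\mathbf y}F(\mathbf Y(U_T))\ge\int F\,d\pi-c$. It is therefore enough to prove Theorem 2 on a finite horizon, for arbitrary $\mathbf y$, with $\Delta=o(\min(c,\varepsilon))$.

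**A smooth initial law.** Replace $\mathbf y$ by $\mathbf y+\delta\boldsymbol\xi$, where $\boldsymbol\xi$ is standard Normal in $\mathbb R^n$ and $\delta=(c/nT)^3$. The Jacobian matrix of (1) is a stochastic matrix, so updates do not increase $\|\cdot\|_\infty$ distances. Couple the two processes to have the same matches and results for as long as possible. They stay within $\delta\|\boldsymbol\xi\|_\infty$ of each other, and the coupling fails at rate at most $Cn\delta\|\boldsymbol\xi\|_\infty/c$. The probability of failure by time $T$ is at most $Cn^2T\delta/c\to0$.

All our conclusions are convergences in probability, so we may use the perturbed process, and from now on we do. Its average rating tends to zero, as does the average strength.

**Averages.** For quantities $F=F_{ij}$, possibly depending on the time and the current ratings, put
$$\langle F\rangle=\frac1T\int_0^T\frac1{n^2}\sum_{i\ne j}\mathbb EF_{ij}\,dt .$$
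Suppose a match between $i$ and $j$ changes $V(\mathbf y)$ by $F_{ij}$ in expectation. Dynkin's formula reads
$$\mathbb EV(\mathbf Y(T))-\mathbb EV(\mathbf Y(0))=\tfrac{nT}2\,\langle(\varphi+\varepsilon)F\rangle , \tag{8}$$
where $\varphi$ means $\varphi(u)$. By Jensen's inequality, for fixed $\kappa>0$,
$$\mathbb E|\kappa Y_I-x_I|\le\langle|\kappa u-d|\rangle+o(1). \tag{9}$$
Finally define
$$m_\kappa(u,d)=(\kappa u-d)\,(W(u)-W(d)).$$

### 3.2 A priori bounds

The function $(w^2-u^2)\varphi(u)=-w^4\varphi''(u)$ has nonnegative Fourier transform, so it is positive definite. Its value at $0$, divided by $n$, is $o(c)$. Hence, for any possibly random weights with $|k_i|\le1$,
$$\langle k_ik_j(w^2-u^2)\varphi\rangle\ge-o(c). \tag{10}$$

**Lemma 4.** *We have $\langle\varphi\rangle=O(1)$, $\langle\varphi d^2\rangle=O(c)$, $\varepsilon\langle m_1\rangle=O(c)$, and $\mathbb E\|\mathbf Y(T)-\mathbf x\|^2=O(nc^2T)$.*

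*Proof.* A match changes $V=\|\mathbf y-\mathbf x\|^2$ by $2c(u-d)Q+2c^2Q^2$, whose expectation is at most $-2cm_1+2c^2$. Here
$$m_1\ge b\min\big((u-d)^2,|u-d|\big). \tag{11}$$
By (7) and (8),
$$\frac{\mathbb EV(\mathbf Y(T))}{ncT}+\langle(\varphi+\varepsilon)m_1\rangle\le c(\langle\varphi\rangle+2).$$
Separating the cases $|u|\ge|d|/2$ and $|u|<|d|/2$ shows that $d^2\le C(m_1+u^2)$. Using (10) with $k_i=1$ we get $\langle\varphi d^2\rangle\le Cc(\langle\varphi\rangle+1)$.

Now split the pairs according to whether $|d|\le M\sqrt c$. For $M\ge1$, (5) and (6) give
$$\langle\varphi\rangle\le CM+C(\langle\varphi\rangle+1)/M^2 .$$
A large fixed $M$ gives $\langle\varphi\rangle=O(1)$, and the other bounds follow. □

When $\varepsilon>0$ the drift of $V$ tends to $-\infty$ as $\|\mathbf y\|\to\infty$ on the centered hyperplane. The process is Feller, so a stationary distribution exists by the argument of [1, Proposition 3].

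*Proof of Theorem 2(c).* Lemma 4 gives $\langle m_1\rangle=O(c/\varepsilon)\to0$. By (11), $\langle|u-d|\rangle\to0$. Apply (9). □

### 3.3 Narrow windows: proof of Theorems 2(b) and 3(c)

Let $\alpha\ge1$ and $\varepsilon=o(c)$. Take
$$V(\mathbf y)=\sum_i\log\cosh(y_i+x_i),\qquad k_i=1/\cosh(y_i+x_i).$$
Note the plus sign. We have $\tanh(y_i+x_i)-\tanh(y_j+x_j)=k_ik_j\sinh(u+d)$ and $k_i^2+k_j^2\ge2k_ik_j$. So Taylor's formula shows that the expected change $F$ of $V$ in a match satisfies
$$F\ge c\,k_ik_j\big[\sinh(u+d)(W(d)-W(u))+c\,\mathbb EQ^2\big]-Cc^3 .$$
Also $F\ge-2c$ always.

Suppose $|u|\le\ell$. Then $\mathbb EQ^2\ge\frac14-C\ell$, and
$$\sinh(u+d)(W(d)-W(u))\ge bd^2-\tfrac14u^2-C\ell^4 .$$
Indeed, for $|d|\le2\ell$ the left side is $(d^2-u^2)/4+O(\ell^4)$. For $|d|>2\ell$ both factors have the sign of $d$ and size at least a constant times $|d|$. Since $c\ge w^2$, we obtain
$$F\ge c\,k_ik_j\big[bd^2+\tfrac14(w^2-u^2)\big]-Cc\ell^3\qquad(|u|\le\ell).$$

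Insert this in (8), use (5) for $|u|>\ell$, and apply (10). This gives
$$b\langle k_ik_j\varphi d^2\rangle\le o(c)+C\ell^3+2\varepsilon+\frac{2\,\mathbb EV(\mathbf Y(T))}{ncT}.$$
By Lemma 4, $\mathbb EV(\mathbf Y(T))\le Cn(1+c\sqrt T)$. As $T\gg c^{-2}$, the right side is $o(c)$. Splitting at $|d|=\eta\sqrt c$ and using (6) gives $\limsup\langle k_ik_j\varphi\rangle\le C\eta$ for every $\eta>0$. Thus $\langle k_ik_j\varphi\rangle\to0$.

Fix $R$, and let $q$ be the fraction of players rated in $[-R,R]$. Cut this interval into $\lceil2R/w\rceil$ pieces of length at most $w$. By Cauchy–Schwarz, a fraction at least $q^2/\lceil2R/w\rceil$ of all ordered pairs lie in a common piece. For these pairs $k_ik_j\varphi\ge b_R/w$. Therefore
$$\mathbb Eq^2\le C_R\big(\langle k_ik_j\varphi\rangle+\varphi(0)/n\big)\to0 .\qquad\square$$

## 4 The entropy argument

In this section and the next, $\alpha<1$ and $\varepsilon=o(c)$. We compare the process with the product measure suggested by section 2.1. A single inequality will give two pieces of information. The window matches make the ratings spread out by at least $1/\theta$, and the floor prevents them from spreading further.

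### 4.1 Entropy production

Let $\gamma$ be the density on $\mathbb R^n$ of independent Normal$(x_i/\theta,\,c/2\theta)$ variables. Let $p=p_t$ be the density of $\mathbf Y(t)$, and put $f=p/\gamma$. Along any line on which only $u=y_i-y_j$ varies,
$$\gamma\propto e^{-\theta(u-d/\theta)^2/2c},\qquad\text{so}\qquad\varphi\gamma\propto e^{-(u-d)^2/2c}. \tag{12}$$

Put $\tau=2W-1$, so that $\tau(u)=u/2+O(u^3)$ and $\tau'(u)=\frac12+O(u^2)$. The two results of a match between $i$ and $j$ act by diffeomorphisms $A_\pm$ of $\mathbb R^n$, with probabilities $W(\pm d)$. They preserve these lines and send
$$u\mapsto u+ca_\pm(u),\qquad a_\pm(u)=\pm1-\tau(u).$$
The Jacobian is $1-c\tau'(u)$. Write $\Pi F=\sum_\pm W(\pm d)\,F\circ A_\pm$.

By (12), a change of variables gives
$$\int(F\circ A_\pm)\,\varphi\gamma\,d\mathbf y=\int F\,r_\pm(u)\,\varphi\gamma\,d\mathbf y,\qquad r_\pm(v)=\frac{\exp\big(a(v-d)-ca^2/2\big)}{1-c\tau'(u_\pm)}, \tag{13}$$
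where $u_\pm$ is the preimage of $v$ and $a=a_\pm(u_\pm)$. Define
$$\mathcal D=\mathcal D_{ij}(t)=\sum_\pm W(\pm d)\int\big(\sqrt{f\circ A_\pm}-\sqrt f\,\big)^2\varphi\gamma\,d\mathbf y .$$

**Proposition 5.** *There is a constant $M$ such that*
$$\langle\mathcal D\,1_{\{|d|\le M\ell\}}\rangle+2\varepsilon\langle m_\theta\rangle\le C(\ell^4+\varepsilon c+\Delta).$$

*Proof.* Let $H(t)=\int p_t\log f_t\ge0$. The formula for the relative entropy of two Normal laws gives $H(0)\le CnT\Delta$.

The rates are bounded, and the forward operator is bounded on bounded continuous functions. So on $[0,T]$ the density $p_t(\mathbf y)$ is $C^1$ in $t$, bounded above, and bounded below by a multiple of $p_0(\mathbf y)$. Thus $|\log f_t|$ grows at most quadratically in $\mathbf y$. Second moments are finite, so we may differentiate $H$ under the integral. Integrating in time as in (8) gives
$$\langle(\varphi+\varepsilon)(\Pi\log f-\log f)\rangle=\frac{2(H(T)-H(0))}{nT}\ge-C\Delta . \tag{14}$$
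We bound the left side from above, in three parts. From (12),
$$\log\gamma-\Pi\log\gamma=-2m_\theta+2\theta c\,\mathbb EQ^2\le-2m_\theta+2c. \tag{15}$$

*The floor.* Since $\log s\le s-1$, we have $\mathbb E(\Pi\log p-\log p)\le\int(\Pi p-p)\le Cc$. With (15), the floor contributes at most $\varepsilon(-2\langle m_\theta\rangle+Cc)$ to (14).

*The window, for pairs with $|d|>M\ell$.* The same inequality and a change of variables give
$$\mathbb E[\varphi\,(\Pi\log p-\log p)]\le\mathbb E[\varphi\,(\tilde r(u)-1)],\qquad\tilde r(v)=\sum_\pm W(\pm d)\frac{\exp\big(\alpha(av-ca^2/2)\big)}{1-c\tau'(u_\pm)} .$$
Let $M\ge2$. For $|v|\le\ell$ we have $\tilde r(v)-1=\alpha\tau(d)v+O(\ell^2)\le C\ell|d|$, while $m_\theta(v,d)\ge bd^2$. So for large $M$ the sum $\tilde r-1-2m_\theta+2c$ is negative on $|v|\le\ell$. Elsewhere it is at most $Ce^{2|v|}$. By (5) and (15) these pairs contribute at most $O(c^{10})$.

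*The window, for pairs with $|d|\le M\ell$.* For positive $s,s'$,
$$s\log(s'/s)\le2\sqrt s\,(\sqrt{s'}-\sqrt s)=s'-s-(\sqrt{s'}-\sqrt s)^2 .$$
Together with (13) this gives
$$\mathbb E[\varphi\,(\Pi\log f-\log f)]\le-\mathcal D+\mathbb E[\varphi\,(r(u)-1)],\qquad r=\sum_\pm W(\pm d)\,r_\pm .$$
Let $|v|\le\ell$ and $z=v-d$. Then $u_\pm=v\mp c+O(\ell^3)$, and therefore
$$a=\pm(1+\tfrac c2)-\tfrac v2+O(\ell^3),\qquad-\tfrac12ca^2-\log(1-c\tau'(u_\pm))=\pm\tfrac12cv+O(\ell^4).$$
So $\log r_\pm=\pm z'-vz/2+O(\ell^4)$, where $z'=z+c(z+v)/2=z+O(\ell^3)$. Hence
$$r(v)=e^{-vz/2}\big(\cosh z'+\tau(d)\sinh z'\big)+O(\ell^4)=1+\tfrac12z(z+d-v)+O(\ell^4)=1+O(\ell^4).$$
For $|v|>\ell$ use $r(v)\le Ce^{2|v|}$ and (5). Since $\langle\varphi\rangle=O(1)$, these pairs contribute at most $-\langle\mathcal D1_{\{|d|\le M\ell\}}\rangle+C\ell^4$.

Adding the three parts proves the proposition. □

We have $m_\theta\ge b|u|-C$, so $m_\theta$ is bounded below. The proposition therefore has two consequences:
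$$\langle\mathcal D\,1_{\{|d|\le M\ell\}}\rangle=o(c), \tag{16}$$
$$\limsup\,\langle m_\theta\rangle\le0\qquad\text{if (4) holds and }\Delta=o(\varepsilon). \tag{17}$$

### 4.2 Ratings cannot be crowded

Write $\rho_i=n^{-1}\sum_j\varphi(Y_i-Y_j)$ for the local density of ratings around player $i$. We show that it is at most about $\theta g(x_i)$.

**Lemma 6.** *Let $\Omega_1,\dots,\Omega_n$ be nonnegative functions of the ratings, uniformly bounded and uniformly Lipschitz for $\|\cdot\|_\infty$. At the uniform random time,*
$$\limsup\ \frac1n\sum_i\mathbb E\big[\Omega_i(\mathbf Y)\,(\rho_i-\theta g(x_i))\big]\le0 .$$

*Proof.* Constants may now depend on the bounds for $\Omega_i$. Fix $N\ge1$, a time $t$, and a pair with $|d|\le N\sqrt c$. Let $\omega(\mathbf y)$ be the value of $\Omega_i$ after $y_i$ and $y_j$ are both replaced by their average. Then $\omega\circ A_+=\omega$ and $|\omega-\Omega_i|\le C|u|$. Put $s=u/\sqrt c$ and $s_0=d/\sqrt c$. Thus $\varphi(u)=c^{-1/2}\varphi_1(s)$, where $\varphi_1$ is the Normal$(0,1/\alpha)$ density.

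*Step 1: approximate integration by parts.* Let $G$ be supported in $[-2N^2,2N^2]$, with $C^2$ norm at most $C_N$. We claim that
$$\big|\mathbb E\big[\omega\,\big((\theta s-s_0)G(s)-G'(s)\big)\big]\big|\le C_N\big(\sqrt{\mathcal D\,\mathbb E\varphi}+c\,\mathbb E\varphi\big). \tag{18}$$
Put $F(u)=G(s)/\varphi_1(s)$. By (13),
$$\int\omega\,(F\circ A_+)\,(f\circ A_+-f)\,\varphi\gamma\,d\mathbf y=\mathbb E\big[\omega\varphi\,(Fr_+-F\circ A_+)\big].$$
Only $|u|\le3N^2\sqrt c$ contributes. There $r_+=1+u-d+O_N(c)$ and $F\circ A_+=F+cF'+O_N(c)$. Since $\varphi_1'=-\alpha s\varphi_1$,
$$\varphi\,\big((u-d)F-cF'\big)=(\theta s-s_0)G-G' .$$
So the right side equals the expectation in (18), up to $O_N(c)\,\mathbb E\varphi$.

On the left side, factor $f\circ A_+-f$ as a difference of squares and apply Cauchy–Schwarz. Using $W(d)\ge\frac13$ and (13) again, we get the bound $C_N\sqrt{\mathcal D\,\mathbb E\varphi}$. This proves (18).

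*Step 2: the choice of $G$.* Let $\nu$ be the Normal$(s_0/\theta,1/\theta)$ density, and put $\beta=\int\varphi_1\nu$. The function
$$G_0(s)=\frac1{\nu(s)}\int_s^\infty(\varphi_1-\beta)\,\nu$$
solves Stein's equation $(\theta s-s_0)G_0-G_0'=\varphi_1-\beta$. By the Mills ratio bound, $|G_0|\le C$ uniformly in $s_0$.

Take a smooth $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$, and let $G(s)=\chi(s/N^2)G_0(s)$. Then
$$(\theta s-s_0)G-G'\ge\varphi_1(s)-\beta\,\chi(s/N^2)-C/N^2 .$$
A Gaussian integral shows that $c^{-1/2}\beta=\theta\bar\varphi(d)$, where $\bar\varphi$ is the Normal$(0,\theta w^2)$ density. Divide (18) by $\sqrt c$ and replace $\omega$ by $\Omega_i$ to obtain
$$\mathbb E[\Omega_i\varphi]\le\theta\bar\varphi(d)\big(\mathbb E\Omega_i+C_N\sqrt c\big)+C\,\mathbb E[|u|\varphi]+\frac C{N^2\sqrt c}+C_N\Big(\sqrt{\mathcal D\,\mathbb E\varphi/c}+\sqrt c\,\mathbb E\varphi\Big).$$

*Step 3: summation.* Average over $t$, sum over the pairs with $|d|\le N\sqrt c$, and divide by $n^2$. The second term on the right gives $o(1)$, by (5) and Lemma 4. The third gives at most $C/N$, by (6). The last gives $o(1)$, by Cauchy–Schwarz, (16) and Lemma 4. The omitted pairs contribute at most $C\langle\varphi d^2\rangle/(N^2c)\le C/N^2$ to the left side, and the diagonal contributes $O(\varphi(0)/n)=o(1)$.

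For the first term, note that $\bar\varphi$ has total variation $O(c^{-1/2})$, and the empirical distribution function of the strengths is within $1/n$ of that of $g$. So, uniformly in $i$,
$$\frac1n\sum_j\bar\varphi(x_i-x_j)=(\bar\varphi*g)(x_i)+o(1)\le g(x_i)+o(1).$$
Let $c\to0$ and then $N\to\infty$. □

A set of players occupies a length of about $n^{-1}\sum 1/g(x_i)$ on the strength axis, the sum being over that set. The next result says that a rating interval of length one can hold players occupying a length at most $\theta$.

**Proposition 7.** *Fix a compactly supported Lipschitz function $k\ge0$. Let $Y_*$ be either $0$ or the rating of a specified player, and put*
$$L=\frac1n\sum_i\frac{k(Y_i-Y_*)^2}{g(x_i)} .$$
*Then $\Lambda:=(L-\theta\int k^2)_+\to0$ in probability.*

*Proof.* Let $\psi$ be the Normal$(0,w^2/2)$ density, so that $\psi*\psi=\varphi$. Put $\beta_i=k(Y_i-Y_*)/g(x_i)$ and $B(z)=n^{-1}\sum_i\beta_i\psi(z-Y_i)$. Then
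$$\int k(z-Y_*)B(z)\,dz=L+O(w),\qquad\int B^2=\frac1{n^2}\sum_{i,j}\beta_i\beta_j\varphi(Y_i-Y_j)\le\frac1n\sum_i\beta_i^2\rho_i .$$
Since $L$ is bounded, Cauchy–Schwarz gives
$$L^2\le\Big(\int k^2\Big)\frac1n\sum_i\beta_i^2\rho_i+O(w).$$
Multiply by $\Lambda$ and apply Lemma 6 with $\Omega_i=\Lambda\beta_i^2$. Because $n^{-1}\sum\beta_i^2g(x_i)=L$, we get
$$\mathbb E[\Lambda L^2]\le\theta\Big(\int k^2\Big)\mathbb E[\Lambda L]+o(1).$$
This says $\mathbb E[\Lambda^2L]\to0$. Since $\Lambda\le L$, the result follows. □

## 5 The stretched limit

It will be enough to identify the limit of rating differences.

**Lemma 8.** *If $\limsup\langle m_\theta\rangle\le0$ and $\theta u-d\to0$ in probability for the pair $(I,J)$, then $\theta Y_I-x_I\to0$ in probability.*

*Proof.* Since $|m_\theta|\le|\theta u-d|$, we have $m_\theta\to0$ in probability. It is bounded below, so $\langle|m_\theta|\rangle\to0$. Outside a fixed bounded range of $u$ we have $|\theta u-d|\le C|m_\theta|$. Inside that range bounded convergence applies. So $\langle|\theta u-d|\rangle\to0$, and (9) finishes the proof. □

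### 5.1 Proof of Theorem 2(a)

By (17) and $m_\theta\ge b|u|-C$, we have $\langle|u|\rangle=O(1)$. So $\mathbb E|Y_I|=O(1)$ by (9), and the random measures $n^{-1}\sum_i\delta_{(x_i,\theta Y_i)}$ are tight. Let $\mu$ be a subsequential limit in distribution. Its first marginal has density $g$.

Given $\mu$, draw $(X,Z)$ and $(X',Z')$ independently from it. Put $d=X-X'$ and $v=Z-Z'$. By Lemma 8 it suffices to prove that $v=d$ almost surely. By (17) and Fatou's lemma,
$$\mathbb E\big[(v-d)\big(W(v/\theta)-W(d)\big)\big]\le0. \tag{19}$$

Apply Proposition 7, with $Y_*=0$, to a countable dense family of functions $k$. It shows that almost surely, for every Borel set $E$,
$$\int\frac{1_E(z)}{g(x)}\,\mu(dx,dz)\le|E| .$$
Fix such a $\mu$. On the support of $g$, the function $q(x)=\mu(Z\in E\mid X=x)$ satisfies $0\le q\le1$ and $\int q\,dx\le|E|$. Since $g$ is symmetric and unimodal,
$$\mu(Z\in E)=\int qg\,dx\le\int_{-|E|/2}^{|E|/2}g .$$
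So $Z$ has a density $h$, and its symmetric decreasing rearrangement $h^\#$ satisfies $\int_{-s}^sh^\#\le\int_{-s}^sg$ for all $s>0$. It follows that $\int\kappa h^\#\le\int\kappa g$ for every symmetric decreasing function $\kappa\ge0$.

Let $\chi=1_{[-s,s]}$. The Riesz rearrangement inequality [8, Theorem 3.7] states that $\int h\,(\chi*h)\le\int h^\#(\chi*h^\#)$. Convolutions of symmetric decreasing functions are symmetric decreasing, so
$$\mathbb P(|v|\le s\mid\mu)\le\int h^\#(\chi*h^\#)\le\int g\,(\chi*h^\#)=\int h^\#(\chi*g)\le\int g\,(\chi*g)=\mathbb P(|d|\le s).$$
Thus $|v|$ stochastically dominates $|d|$.

The function $\Gamma(v)=\int_0^v(W(s/\theta)-W(s))\,ds$ is even, Lipschitz, and increasing in $|v|$. So $\mathbb E\Gamma(v)\ge\mathbb E\Gamma(d)$. But
$$(v-d)\big(W(v/\theta)-W(d)\big)-\Gamma(v)+\Gamma(d)=\int_d^v\big[W(v/\theta)-W(s/\theta)+W(s)-W(d)\big]\,ds .$$
The right side is strictly positive unless $v=d$. By (19) the left side has expectation at most zero. Hence $v=d$ almost surely. □

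### 5.2 Proof of Theorem 3(a) and (b)

For general $g$ we replace the rearrangement argument by the fact that a correct ordering persists for a very long time. Put $\zeta=c^{0.7}$.

**Lemma 9.** *In the setting of Theorem 3, fix $\eta>0$. Uniformly over pairs with $x_i-x_j\ge\eta$,*
$$\mathbb P\big(Y_i(t)-Y_j(t)\le-\zeta\text{ for some }t\le T\big)\to0 .$$

*Proof.* Choose a fixed $0<\lambda\le\frac12$ such that $W(s+\eta)-W(s)\ge4\lambda$ whenever $|s|$ is at most the length of the support of $g$. Let $F=\exp(-\lambda(u+\zeta)/c)$, and let $\mathcal L$ be the generator. We claim that
$$\mathcal LF\le\exp(-c^{-0.29})\qquad\text{whenever }u\ge-\zeta .$$

Each player plays at rate at most $Cc^{-1/2}$, and a match changes $F$ by a bounded factor. This proves the claim for $u\ge0$, where $F\le\exp(-\lambda c^{-0.3})$.

Now let $-\zeta\le u<0$, so that $F\le1$. We use $e^s\le1+s+s^2$ for $|s|\le1$. A match between $i$ and $j$ has expected relative effect on $F$ at most $-2\lambda(W(d)-W(u))+4\lambda^2<0$.

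Let $l$ be a third player. The expected relative effects of the matches $\{i,l\}$ and $\{j,l\}$ are bounded, and their sum is at most
$$-\lambda\big[W(x_i-x_l)-W(x_j-x_l)\big]+\lambda\big[W(y_i-y_l)-W(y_j-y_l)\big]+2\lambda^2\le-2\lambda^2 .$$
So the floor, which schedules the two matches equally often, contributes negatively. If $|y_i-y_l|\le c^{0.35}$, the two window rates have ratio $1+O(c^{0.05})$, and their joint contribution is negative too. Otherwise both window rates are at most $Cn^{-1}c^{-1/2}\exp(-\alpha c^{-0.3}/8)$. Summing over $l$ proves the claim.

Initially $\mathbb EF\le2\exp(-\lambda c^{-0.3})$, since $y_i\ge y_j$ and $\delta\le c^3$. Stop the process when $u\le-\zeta$, at which time $F\ge1$. The probability of stopping by time $T$ is at most
$$2\exp(-\lambda c^{-0.3})+T\exp(-c^{-0.29})\to0 .\qquad\square$$

*Proof of Theorem 3(a).* By compactness it suffices to consider a sequence of pairs with $x_i-x_j\to d_0>0$. We may take $\eta<d_0/\theta$. We must show that the event
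$$E=\{Y_i-Y_j<(x_i-x_j)/\theta-\eta\}$$
has probability tending to zero.

Choose a compactly supported Lipschitz function $k\ge0$, equal to $1$ on $[-\eta/4,\ d_0/\theta-\eta/2]$, with $\theta\int k^2<d_0$. Define $L$ as in Proposition 7, with $Y_*=Y_j$.

By Lemma 9, all but a vanishing expected fraction of the players $l$ with $j<l<i$ satisfy $Y_j-\zeta\le Y_l\le Y_i+\zeta$. On $E$ these players have $k(Y_l-Y_j)=1$. Also
$$\frac1n\sum_{j<l<i}\frac1{g(x_l)}\to d_0 .$$
So on $E$ we have $L\ge d_0$, up to an error tending to zero in probability. Proposition 7 now gives $\mathbb P(E)\to0$. □

*Proof of Theorem 3(b).* By symmetry consider pairs with $d>0$. Then $m_\theta<0$ only when $d<u<d/\theta$, and $m_\theta\ge-\theta\eta$ when $u\ge d/\theta-\eta$. By part (a), the negative part of $m_\theta$ tends to zero in probability, and hence in mean. With (17) this gives $\langle|m_\theta|\rangle\to0$.

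The only zeros of $m_\theta$ are $u=d$ and $u=d/\theta$, and $m_\theta\to\infty$ as $|u|\to\infty$. Part (a) excludes the first zero when $d$ is bounded away from $0$, and small values of $d$ have small probability. So $\theta u-d\to0$ in probability, and Lemma 8 applies. □

## 6 Future work

The proofs leave three natural questions open.

**Problem.** *Remove the floor.* For $\alpha<1$ and $\varepsilon=0$ we have proved only that the stretch is at least $1/(1-\alpha)$. Proposition 1 suggests equality. The obstacle is that the entropy inequality cannot see a gap in the ratings across which almost no matches are played.

**Problem.** *Remove symmetry and unimodality from Theorem 2(a).* By Theorem 3, the difficulty lies in showing that the equilibrium ratings are correctly ordered.

**Problem.** *Treat other windows.* We used the Gaussian shape in (12), where it makes all pairs share one reference measure. For which other windows of variance $w^2$ is the stretch still $1/(1-c/w^2)$?
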